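\documentclass[12pt]{article}
\usepackage[left=1.15in,right=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\FDR}{\operatorname{FDR}}

\begin{document}

\title{A Staircase Law for the False Discovery Rate of Permutation Tests of Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The TMIcor procedure of Simon and Tibshirani compares correlations between two classes, and estimates its false discovery rate (FDR) by pooling permuted statistics over pairs of features. Its consistency theory allows $p$ features and $n$ observations per class whenever $\log p=o(n)$. We ask how much of this range survives when the estimate is used to choose a cutoff at level $q$. We take Gaussian classes of equal size with no true interactions. Even with all permutations, the worst-case FDR is asymptotically at least $1-(1-q)^K$. Here $K$ starts at one and, for $\log p=n^\gamma$, increases by one as $\gamma$ passes each of $1/2,3/4,7/8,\ldots$. With $p^\alpha$ random permutations there are further steps as $\alpha$ falls below $1,1/2,1/3,\ldots$. The examples have independent blocks of nearly identical features, and the Benjamini--Hochberg procedure keeps its level on them asymptotically. Among models with independent blocks of identical features, and away from the jumps, we show that the staircase is exact when one feature is tested against the rest, and also for all pairs when $\alpha>2$. With a fixed number of permutations, the FDR can be near one under arbitrarily weak correlations.
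\end{abstract}

\section{Introduction}

Large screening studies often calibrate their tests by permutation. The labels are shuffled, the resulting statistics from all hypotheses are put into one pool, and this pool is used to estimate the number of false discoveries. Since the shuffles preserve the dependence between features, and each one contributes many statistics, one might expect a modest number of them to give a reliable answer.

Suppose we have two Gaussian classes, each with $n$ observations on $p$ features. \citet{ST} call a pair of features a marginal interaction if its correlation differs between the classes, and they propose a pooled permutation method, TMIcor, for finding such pairs. They prove that when $\log p=o(n)$, and correlations stay away from $\pm1$, all null statistics and all statistics from a fixed number of permutations eventually fall below any fixed cutoff. In their data analysis, however, the cutoff is not fixed. It is chosen to make the estimated FDR equal to a target $q$. The natural improvement of their theory would show that this choice controls the FDR over the same range of dimensions.

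In this paper we show that this improvement is impossible, and we describe how the failure sets in. We work throughout with no true interactions. Even if every permutation is used, the worst-case FDR is asymptotically at least
\[
1-(1-q)^2,\qquad 1-(1-q)^3,\qquad 1-(1-q)^4,\qquad\ldots
\]
once $\log p$ exceeds $n^{1/2},n^{3/4},n^{7/8},\ldots$ by a power of $n$. It tends to one if $\log p=n^{1-o(1)}$. Using fewer than $p$ permutations, again by a power, adds a second series of steps.

These examples have blocks of features whose correlation tends to one. We prove an upper bound for models with independent blocks of identical features. Away from the jumps it matches the lower bound if one feature is tested against the rest, or if all pairs are tested with at least $p^{2+c}$ permutations. For arbitrary correlations we show that TMIcor is asymptotically at least as conservative as the Benjamini--Hochberg procedure, provided $\log p\le n^{1/2-c}$ and permutations far outnumber hypotheses. Finally, for any fixed number of permutations we give an example with FDR near one that satisfies all the assumptions of \citet{ST}.

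\section{Existing Methods}\label{sec:exist}

We first fix the procedure. The two classes have arbitrary means, arbitrary positive variances, and a common correlation matrix $R$. For a pair $h=(j,k)$ let
\[
T_h=\operatorname{arctanh}\hat R_{1(j,k)}-\operatorname{arctanh}\hat R_{2(j,k)},
\]
where $\hat R_1,\hat R_2$ are the sample correlation matrices. TMIcor standardizes each feature within each class. It then draws $A$ independent uniform permutations of the labels and recomputes the statistics, giving $T_h^{*a}$ for $a\le A$. We write $A=\infty$ for the average over all permutations.

We consider two designs, both allowed by \citet{ST}. The \emph{all-pairs} design tests $m=p(p-1)/2$ pairs. The \emph{anchored} design tests the $m=p-1$ pairs $(1,j)$, as when one exposure is screened against many genes.

Let $G(t)=\PP(|T_h|>t)$ for an uncorrelated pair. We put the statistics on the scale $P_h=G(|T_h|)$, $P_h^{*a}=G(|T_h^{*a}|)$, which does not change the procedure, and define
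\[
N(u)=\#\{h:P_h\le u\},\qquad N^*(u)=\frac1A\sum_{a=1}^A\#\{h:P_h^{*a}<u\}.
\]
The estimated FDR at cutoff $u$ is $N^*(u)/N(u)$. At a fixed level $q\in(0,1)$, TMIcor reports the longest list of top pairs whose estimate is at most $q$. Since every discovery is false,
\begin{equation}\label{eq:fdr}
\FDR=\PP\{N^*(u)\le qN(u)\text{ for some }u\text{ with }N(u)>0\}.
\end{equation}
Replacing $N^*(u)$ by $u$ times the number of tested pairs gives the procedure of \citet{BH}, which we call BH.

The pooled estimate goes back to \citet{TTC}. \citet{HG} give permutation confidence bounds for the false discovery proportion, which is a different guarantee from control of \eqref{eq:fdr}. For correlations, \citet{CL} control the FDR with studentized statistics when $p$ is polynomial in $n$ and dependence is limited. For $t$-tests, \citet{FHY} and \citet{LS} justify bootstrap calibration for $\log m=o(n^{1/2})$. The latter also show that skewness can drive the FDR of normal calibration to one beyond $n^{1/3}$. Recently \citet{Dob} and \citet{Lei} showed that BH itself can exceed its level for correlated Gaussian statistics, in examples with nonzero means.

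The closest work is that of \citet{BS}. They treat pooled permutation $p$-values as \emph{compound} $p$-values, which are valid only on average over hypotheses. They show that BH applied to independent compound $p$-values has FDR at most $1.93q$, and that positive dependence can inflate it by a factor of order $\log m$. We borrow the idea of giving a step-up rule separate chances at many scales, which appears there and in \citet{Hom}. Those examples are free to choose the joint law of the $p$-values. Here we may choose only a Gaussian correlation matrix. BH is asymptotically valid in our block examples, so the excess is created by permuting, and our question is how large that excess can be for given $n$, $p$ and $A$.

\subsection{Average vs Realized Null}

We explain the mechanism informally. Take one uncorrelated pair and a cutoff $u=G(t)=e^{-\ell}$, so that $t^2\asymp\ell/n$. Averaged over data sets, the fraction of permutations that pass the cutoff is about $u$. For a typical data set it can be far smaller.

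To see why, note that a split with statistic $t$ has correlations near $t/2$ and $-t/2$ in its two halves. The pooled sample then looks like a mixture, whose fourth moments differ from Gaussian ones by order $t^2$. If $nt^4$ is large, this is visible without the labels, and only a fraction $\exp(-c\ell^2/n)$ of samples look like that. A group of $M$ distinct pairs therefore drops out of the permutation null once
\[
\ell\gg\sqrt{n\log M}.
\]
With $A$ permutations it also drops out once $AMu\ll1$.

Such a group makes its own false discoveries near $\ell=\log M$. After it drops out, a second group with much less total weight can dominate both counts and spend the level $q$ again. Iterating $\ell\mapsto\sqrt{n\ell}$ gives the exponents $1/2,3/4,7/8,\ldots$.

\section{Construction}\label{sec:con}

Let $n,p,A\to\infty$, with $A=\infty$ allowed, and suppose
\begin{equation}\label{eq:regime}
\frac{\log\log p}{\log n}\to\gamma\in[0,1],\qquad
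\frac{\log A}{\log p}\to\alpha\in[0,\infty].
\end{equation}
Define
\begin{equation}\label{eq:K}
K(\gamma,\alpha)=1+\#\{j\ge1:1-2^{-j}<\gamma\}+\#\{i\ge1:i\alpha<1\}.
\end{equation}
Let $K^+(\gamma,\alpha)$ be the same expression with both strict inequalities made weak. The two agree except at the jumps.

Fix integers $J,I\ge0$ no larger than the first and second counts in \eqref{eq:K}, with $I=0$ if $\gamma=1$, and put $K=1+J+I$. If $J\ge1$ choose $\beta>1$ with $\beta(1-2^{-J})<\gamma$. If $I\ge1$ choose $b\in(\alpha,1/I)$.

\begin{center}{\bf A Correlation Matrix with $K$ Stages}\end{center}
\begin{enumerate}
\item In the anchored design, set feature $1$ aside as a block of its own.
\item Let $\omega=1/\log\log p$. For $1\le g<K$, put $\lfloor\omega^{K+g}p\rfloor$ features in group $g$. Put the rest in group $0$.
\item Divide group $g$ as evenly as possible into $M_g$ blocks, where
\[
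M_0=\lceil\log^2p\rceil,\qquad
M_j=\big\lceil\exp\big(n^{\beta(1-2^{-j})}\big)\big\rceil,\qquad
M_{J+i}=\lceil p^{ib}\rceil
\]
for $1\le j\le J$ and $1\le i\le I$.
\item Use correlation $1-\delta_n$ within blocks and $0$ between blocks, with $\delta_n>0$ sufficiently small.
\end{enumerate}
Later groups have fewer features but more blocks. Every $M_g$ is at most $p^{1-c}$, so the block sizes in each group tend to infinity.

\section{Comparisons}

Call $R$ a \emph{block model} if it is block diagonal and each block consists of ones. In such a model we omit pairs inside a block, whose statistics are undefined. The table gives the limiting worst-case FDR over block models in the anchored design at $q=0.1$. These values come from Theorem~\ref{thm:upper}. The first row also holds for all pairs when $\alpha>2$.

\begin{center}
\begin{tabular}{l|cccc}
 & $\gamma<\frac12$ & $\frac12<\gamma<\frac34$ & $\frac34<\gamma<\frac78$ & $\frac78<\gamma<\frac{15}{16}$\\[2pt]\hline
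$\alpha>1$ & $0.100$ & $0.190$ & $0.271$ & $0.344$\\
$1/2<\alpha<1$ & $0.190$ & $0.271$ & $0.344$ & $0.410$\\
$1/3<\alpha<1/2$ & $0.271$ & $0.344$ & $0.410$ & $0.469$
\end{tabular}
\end{center}
In every cell, BH has FDR at most $0.1+o(1)$.

\section{Dealing with Weak Correlations}

The theorems of \citet{ST} concern a fixed infinite correlation matrix with off-diagonal entries bounded away from $\pm1$, and a fixed number of permutations. The construction above lies outside this setting. Inside it, we can replace tight blocks by weak factors of different strengths.

\begin{theorem}\label{thm:weak}
Fix $A<\infty$ and $q,\epsilon,\rho_{\max}\in(0,1)$. There is an infinite correlation matrix, with off-diagonal entries in $[0,\rho_{\max}]$, for which the following holds. If both classes are Gaussian with this matrix, and TMIcor is applied to all pairs of the first $p_n$ features, then $\liminf_n\FDR\ge1-\epsilon$ for every sequence $p_n\to\infty$.
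\end{theorem}

This does not contradict their results. The false discoveries occur at cutoffs of order $n^{-1/2}$, about which a fixed-cutoff theorem says nothing.

\section{Asymptotics}

We now state the lower and upper bounds. The model is that of Section~\ref{sec:exist}: two Gaussian classes of size $n$ with a common correlation matrix. Technical lemmas are in Appendices A and B, and all theorems are proved in Appendix C.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}. In either design there are positive definite correlation matrices $R_n$ for which TMIcor has
\[
\liminf_n\FDR\ge1-(1-q)^{K(\gamma,\alpha)},
\]
while BH has FDR at most $q+o(1)$. The same holds for a sequence of block models. In particular, if $\gamma=1$ or $\alpha=0$, the FDR of TMIcor tends to one.
\end{theorem}

For example, $\log p=n/\log n$ satisfies $\log p=o(n)$, and there the FDR can tend to one even with all permutations. The next result shows that no other choice of block sizes adds steps in $\gamma$.

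\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} with $\gamma<1$ and $\alpha>0$. Put $\alpha'=\alpha$ in the anchored design and $\alpha'=\alpha/2$ in the all-pairs design. Then
\[
\limsup_n\ \sup_{\text{block models}}\FDR\le1-(1-q)^{K^+(\gamma,\alpha')},
\]
and BH has FDR at most $q+o(1)$ uniformly over block models. Consequently, if $\gamma\notin\{\frac12,\frac34,\frac78,\ldots\}$, then
\[
\lim_n\ \sup_{\text{block models}}\FDR=1-(1-q)^{K(\gamma,\alpha)}
\]
in the anchored design when $\alpha\notin\{1,\frac12,\frac13,\ldots\}$, and in the all-pairs design when $\alpha>2$.
\end{theorem}

In words, the worst case behaves like $K$ independent tests, each at level $q$.

\subsection{Permutation Consistency}

Before the first step, no Gaussian correlation structure produces an excess over BH.

\begin{theorem}\label{thm:safe}
Assume \eqref{eq:regime} with $\gamma<1/2$, and suppose $A/m\to\infty$. Fix $q'\in(q,1)$. In either design, with probability tending to one, every pair reported by TMIcor at level $q$ is reported by BH at level $q'$. This holds uniformly over common correlation matrices with off-diagonal entries in $(-1,1)$.
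\end{theorem}

By Theorem~\ref{thm:lower}, the exponent $1/2$ cannot be increased, even for $A=\infty$.

\section{Discussion}

The condition $\log p=o(n)$ is enough for fixed-cutoff consistency of TMIcor, but not for calibration of its data-driven cutoff. Calibration relative to BH reaches only the exponent $1/2$, and it can require polynomially many permutations despite pooling.

Our results are asymptotic and worst-case, and they do not say that the excess is large for typical expression data. They concern equal class sizes and no true interactions. We have not determined the exact worst case over all correlation matrices, at the jumps, or for all pairs with $0<\alpha\le2$.

\section{Appendix A}

This appendix treats a single pair. Constants $c,C>0$ may change from line to line and do not depend on the correlation, and $n$ is always large. For a cutoff $u$ we write $\ell=\log(1/u)$ and $t=G^{-1}(u)$. We call $u$ \emph{moderate} if $\ell\le n^{1-c_0}$, for a fixed $c_0\in(0,1)$. Let $\bar\Phi$ be the standard normal tail.

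\begin{lemma}\label{lem:tail}
For any correlation $\rho\in(-1,1)$ and all $u$, $\PP(P_h\le u)\le3u$. For $0\le t\le1$,
\[
\frac{ce^{-nt^2/4}}{1+\sqrt n\,t}\le G(t)\le Ce^{-nt^2/5},\qquad
-(\log G)'(t)\le C(\sqrt n+nt).
\]
In particular $1+nt^2\asymp1+\ell$ for moderate $u$. Also $G(t)\sim2\bar\Phi(t\sqrt{n/2})$ uniformly as $nt^4\to0$.
\end{lemma}

\begin{proof}
By \citet{Hot}, the sample correlation $r$ has density
\[
c_n\frac{(1-\rho^2)^{(n-1)/2}(1-r^2)^{(n-4)/2}}{(1-\rho r)^{n-3/2}}\;
{}_2F_1\Big(\tfrac12,\tfrac12;n-\tfrac12;\tfrac{1+\rho r}2\Big).
\]
The last factor is $1+O(1/n)$ uniformly. So $v=\operatorname{arctanh}r-\operatorname{arctanh}\rho$ has density
\[
c_n(1+\rho\tanh v)^{1/2}(\cosh v)^{-(n-2)}(1+O(1/n)).
\]
The joint density for the two classes is thus at most three times its value at $\rho=0$. This proves the first claim.

At $\rho=0$ the density $f$ of $T_h$ is proportional to $\int\{\cosh^2(t/2)+\sinh^2v\}^{-(n-2)}dv$. Substituting $\sinh v=z\cosh(t/2)$ gives
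\[
\cosh(t/2)^{-2n+4}\le f(t)/f(0)\le\cosh(t/2)^{-2n+5}.
\]
Hence $f(0)\sim\sqrt{n/(4\pi)}$, and integration gives $G(t)\asymp\cosh(t/2)^{-2n}/(1+\sqrt n\,t)$ on $[0,1]$. The remaining claims follow from these bounds, since $\log\cosh(t/2)=t^2/8+O(t^4)$ lies between $t^2/10$ and $t^2/8$ on $[0,1]$.
\end{proof}

TMIcor is invariant to the class means and variances. We therefore assume that all $2n$ observations are independent $N(0,R)$. Let $\sigma,\pi\in\{\pm1\}^{2n}$ be the true and permuted labels. Let $T^\circ$ be the statistic computed with labels $\pi$ \emph{without} first standardizing, and put $P^\circ=G(|T^\circ|)$. Given $\pi$, it has the same law as $T$.

After a sign change, we may write the pair as $(x,\rho x+\tau y)$, with $\rho\ge0$, $\tau=\sqrt{1-\rho^2}$, and $x,y$ independent standard normals. In a sample, let $s_{xx},s_{xy},s_{yy}$ be the covariances of $(x,y)$, and put $s_1^2=s_{xx}$ and $s_2^2=\rho^2s_{xx}+2\rho\tau s_{xy}+\tau^2s_{yy}$. Then
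\begin{equation}\label{eq:phi}
\operatorname{arctanh}r-\operatorname{arctanh}\rho
=\log\frac{\rho s_{xx}+\tau s_{xy}+s_1s_2}{(1+\rho)(s_{xx}s_{yy}-s_{xy}^2)^{1/2}}.
\end{equation}
This is a function $\phi$ of the sample mean of $Z=(x,y,x^2-1,y^2-1,xy)$. It is smooth near $0$, uniformly in $\rho\in[0,1]$. Its linear term is the sample mean of
\[
\xi=\rho(x^2-y^2)/2+\tau xy,
\]
which has the same law as $xy$. Put $D=\frac1{2n}\sum Z_i$ and $D_\pi=\frac1{2n}\sum\pi_iZ_i$. Then $T^\circ=\phi(D+D_\pi)-\phi(D-D_\pi)$, so for $|D|,|D_\pi|\le c$,
\begin{equation}\label{eq:exp}
T^\circ=\frac1n\sum_i\pi_i\xi_i+O\big(|D||D_\pi|+|D_\pi|^3\big).
\end{equation}

We first show that standardizing has a negligible effect, even far into the tail.

\begin{lemma}\label{lem:std}
We have $T^*-T^\circ=O_P(1/n)$. For fixed $\epsilon>0$ and moderate $u$,
\[
\PP\{\min(P^*,P^\circ)\le u,\ \max(P^*,P^\circ)\ge(1+\epsilon)u\}\le u/n^2.
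\]
\end{lemma}

\begin{proof}
Standardizing a class turns the pair into $(\tilde x,\rho\tilde x+\tau\tilde y)$, where
\[
\tilde x=\frac{x-\bar x}{s_1},\qquad
\tilde y=\frac{y-\bar y}{s_2}+\rho(x-\bar x)\frac{\tau(s_{xx}-s_{yy})-2\rho s_{xy}}{s_1s_2(s_1+s_2)}.
\]
This affine map is smooth in the class moments, uniformly in $\rho$. Let $V$ be the vector of sums
\[
\frac1{2n}\sum_{i:\pi_i=z}\sigma_if(x_i,y_i),
\]
where $z=\pm1$ and $f$ ranges over the monomials of degree at most two, including $1$. The sums of these monomials over the four cells of $(\sigma,\pi)$, divided by $n$, are affine in $(D,D_\pi,V)$. By \eqref{eq:phi}, $T^*$ is a uniformly smooth function of $(D,D_\pi,V)$ near $0$.

This function is even in $V$, because exchanging the names of the true classes does not change $T^*$. At $V=0$ it equals $T^\circ$, because both true classes then undergo the same change of location and scale. Thus $|T^*-T^\circ|\le C|V|^2$ near $0$. By the Bernstein and Hoeffding inequalities, each of $|D|,|D_\pi|,|V|$ exceeds $v\le1$ with probability at most $Ce^{-cnv^2}$.

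Now center $(x_i,y_i)$ within each \emph{permuted} class and multiply by the inverse square root of that class's sample covariance matrix. Define $V'$ as we defined $V$, but from these residuals. By rotation invariance, the residuals are independent of the sample means and covariances of the permuted classes. Hence $V'$ is independent of $T^\circ$. When $|D|,|D_\pi|\le c$, the affine maps just used and their inverses are bounded, so $|V'|\asymp|V|$.

It follows that $Y=Cn\min(|V'|^2,1)$ is independent of $T^\circ$ and has $\PP(Y>z)\le Ce^{-cz}$. Moreover $|T^*-T^\circ|\le Y/n$ outside an event of probability $Ce^{-cn}$. This proves the first claim.

Lemma~\ref{lem:tail} gives $G((t-z/n)_+)\le ue^{\kappa z}$ for $z\ge0$, with $\kappa=Cn^{-c_0/2}$. Outside the exceptional event, the event in the lemma therefore forces $\kappa Y\ge\log(1+\epsilon)$ and $P^\circ\le ue^{\kappa Y}$. By independence its probability is at most
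\[
3u\E\big[e^{\kappa Y};\ \kappa Y\ge\log(1+\epsilon)\big]+Ce^{-cn}\le u/n^2.\qedhere
\]
\end{proof}

The next lemma drives the lower bound. Beyond $\ell=\sqrt n$, almost all of the average permutation tail comes from rare data sets.

\begin{lemma}\label{lem:rare}
Let $\rho=0$, and let $u$ be moderate with $\ell\ge\sqrt n$. There is an event $B$, depending on the data but not on $\pi$, with
\[
\PP(B)\le e^{-c\ell^2/n},\qquad \PP(P^\circ\le u,\ B^c)\le Cu\sqrt n/\ell.
\]
\end{lemma}

\begin{proof}
Let $H=\frac1{2n}\sum_i\cos x_i\cos y_i$. For standard normals with correlation $r$, the product of cosines has mean $e^{-1}\cosh r$. Let $r_\pm$ be the sample correlations of the permuted classes. We claim that
\begin{equation}\label{eq:H}
\E\Big[\big|H-\tfrac1{2e}(\cosh r_++\cosh r_-)\big|\ \Big|\ \pi,r_+,r_-\Big]\le C/\sqrt n.
\end{equation}

It suffices to treat one class. Take independent $x,w\sim N(0,I_n)$. Write $x=\bar x\mathbf1+S_xv_1$ and $w=\bar w\mathbf1+\zeta v_1+S'v_2$, where $v_1,v_2$ are orthonormal and orthogonal to $\mathbf1$, and $S_x,S'>0$. Put $S=(\zeta^2+S'^2)^{1/2}$ and
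\[
y=\bar w\mathbf1+S\big(rv_1+\sqrt{1-r^2}\,v_2\big),\qquad y'=rx+\sqrt{1-r^2}\,w.
\]
Then $(x,y)$ has the law of an uncorrelated sample conditioned on sample correlation $r$. The rows of $(x,y')$ are independent with population correlation $r$. Also
\[
|y-y'|\le\sqrt n(|\bar x|+|\bar w|)+|S-S_x|+|\zeta|+|S-S'|,
\]
which has bounded mean. Replacing $y$ by $y'$ changes the class average by at most $|y-y'|/\sqrt n$, and the resulting average has variance at most $1/n$. This proves \eqref{eq:H}.

If $|T^\circ|\ge t$, then $\max|r_\pm|\ge\tanh(t/2)$. The centering in \eqref{eq:H} is then at least $e^{-1}+2c_1t^2$, for an absolute $c_1>0$. Take $B=\{H>e^{-1}+c_1t^2\}$. Hoeffding's inequality gives $\PP(B)\le e^{-c_1^2nt^4}$. Markov's inequality and \eqref{eq:H} give $\PP(B^c\mid P^\circ\le u)\le C/(\sqrt n\,t^2)$. Finally, $nt^2\asymp\ell$.
\end{proof}

The scale $\ell^2/n$ also bounds the effect from above.

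\begin{lemma}\label{lem:two}
Let $\rho=0$ and let $u$ be moderate. For independent permutations $\pi,\pi'$,
\[
\PP\{P^\circ(\pi)\le u,\ P^\circ(\pi')\le u\}\le C(1+\ell)u^2e^{C\ell^2/n}.
\]
\end{lemma}

\begin{proof}
For a large constant $C_1$, Bernstein's inequality gives $|D|,|D_\pi|,|D_{\pi'}|\le C_1t$ outside an event of probability $Ce^{-nt^2}$. Suppose this holds and both statistics are at least $t$ in absolute value. By \eqref{eq:exp}, one of the four vectors $\chi=\pm\pi\pm\pi'$ satisfies
\[
\frac1n\sum_i\chi_i\xi_i\ge2t-Ct|D|-Ct^3.
\]
Also $|D|\le\sqrt5\,v^\top D$ for one of the ten signed coordinate vectors $v$. So for one of forty choices of $(\chi,v)$,
\[
\sum_i\Big(\frac t2\chi_i\xi_i+C_2t^2v^\top Z_i\Big)\ge nt^2-Cnt^4.
\]

Fix such a choice and condition on the permutations. The summands are independent. Since $\E\xi^2=1$ and $\E\xi^3=0$, the logarithm of the mean of the exponential of the $i$th summand is
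\[
t^2\chi_i^2/8+\tfrac12C_2t^3\chi_i\E[\xi\,v^\top Z]+O(t^4).
\]
We have $\sum\chi_i=0$ and $\sum\chi_i^2=4n\pm2\pi^\top\pi'$. Hoeffding's bound for sampling without replacement gives $\E\exp(\pm t^2\pi^\top\pi'/4)\le e^{Cnt^4}$. The exponential Markov inequality therefore bounds the probability by $C\exp(-nt^2/2+Cnt^4)$. Lemma~\ref{lem:tail} converts this to the stated form.
\end{proof}

Before the first step, a single pair already supplies its full share of the permutation null.

\begin{lemma}\label{lem:early}
Fix $c_0,\epsilon>0$. Uniformly in $\rho$, with probability tending to one,
\[
\PP(P^\circ\le u\mid\text{data})\ge(1-\epsilon)u\quad\text{for all $u$ with }0\le\ell\le n^{1/2-c_0}.
\]
\end{lemma}

\begin{proof}
We use Cram\'er's tilting argument. Let $S=\sum\eta_jb_j$, with independent fair signs $\eta_j$, $\sum b_j^2=1$ and $\nu=\max|b_j|$. Suppose $z\ge0$ and $\nu(1+z^2)\to0$. Then $\log\E e^{zS}=z^2/2+O(z^4\nu^2)$. Under the law tilted by $e^{zS}$, $S$ has mean $z+O(z^3\nu^2)$ and variance $1+O(z^2\nu^2)$. By Berry--Esseen, the tilted distribution function of $S-z$ is within $o(1/(1+z))$ of the standard normal one. Integrating $e^{-zv}1\{v>0\}$ against it gives
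\begin{equation}\label{eq:cramer}
\PP(S>z)=e^{-z^2/2+o(1)}\big\{e^{z^2/2}\bar\Phi(z)+o(1/(1+z))\big\}\sim\bar\Phi(z).
\end{equation}

Generate $\pi$ by drawing a uniform perfect matching of the observations, and then giving opposite labels within each matched pair by a fair coin. Let $d_1,\ldots,d_n$ be the differences of $\xi$ within matched pairs. With probability tending to one, the data and matching satisfy
\[
|D|+\Big|\frac1{2n}\sum d_j^2-1\Big|\le\frac{\log n}{\sqrt n},\qquad
\max|d_j|\le\log^2n,\qquad\sum|Z_i|^2\le Cn.
\]
Condition on such data and matching. Put $\bar t=t+n^{-1/2}\log n$ and $z=t\sqrt{n/2}$, so that $z^2\le Cn^{1/2-c_0}+C$. By Hoeffding's inequality, $|D_\pi|\le C\bar t$ except with probability $Ce^{-n\bar t^2}=o(u)$. The remainder in \eqref{eq:exp} is then
\[
O\big(\bar t\,n^{-1/2}\log n+\bar t^3\big)=o\big(n^{-1/2}/(1+z)\big).
\]

Apply \eqref{eq:cramer} to both tails, with $b_j$ proportional to $d_j$, at a point $z+o(1/(1+z))$. The conditional probability of $|T^\circ|\ge t$ is at least $(1-o(1))2\bar\Phi(z)-o(u)=(1-o(1))u$, uniformly in $u$. Finally, average over the matching. Given the data, the probability that it satisfies the displayed conditions tends to one in probability.
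\end{proof}

\section{Appendix B}

We now pass to many pairs. Give pair $h$ a weight $w_h\ge0$, with total $W>0$. Define $N$ and $N^*$ as weighted counts, and let
\[
N^\circ(u)=\frac1A\sum_a\sum_hw_h1\{P_h^{\circ a}\le u\}.
\]
By \emph{edges} we mean distinct pairs from a collection of independent features. A block model is a weighted family of edges: keep one feature per block, and let $w_h$ count the tested pairs that copy $h$.

By rotation invariance, the $P$-value of an edge $(j,k)$, under any fixed labelling, is uniform given all features other than $j$. Hence the $P$-values of two distinct edges are independent, even under different labellings. For edges and moderate $u$, Lemma~\ref{lem:two} therefore gives
\begin{equation}\label{eq:var}
\E N^\circ(u)=uW,\qquad
\frac{\operatorname{Var}N^\circ(u)}{(uW)^2}\le\frac{\max_hw_h}W\Big\{\frac1{Au}+C(1+\ell)e^{C\ell^2/n}\Big\}.
\end{equation}

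\begin{lemma}\label{lem:null}
Let $0\le L\le n^{1-c_0}$, and assume one of the following.
\begin{enumerate}
\item[(i)] The pairs have arbitrary correlations in $(-1,1)$, $L\le n^{1/2-c_0}$, and $e^L/A\to0$.
\item[(ii)] The pairs are edges with $\max_hw_h\le W/M$, where $e^L/(AM)\to0$ and $\log(2+L)+L^2/n=o(\log M)$.
\end{enumerate}
Then for every $\epsilon>0$, with probability tending to one, $N^*(u)\ge(1-\epsilon)uW$ for all $u\in[e^{-L},1]$. The convergence is uniform over weights and correlations.
\end{lemma}

\begin{proof}
Take the grid $u_j=(1+\epsilon)^{-j}$, continued two points below $e^{-L}$. It has $O(1+L)$ points, and $\sum_j1/u_j=O(e^L)$. We first show that, with probability tending to one, $N^\circ(u_j)\ge(1-3\epsilon)u_jW$ for all $j$. In case (ii) this follows from \eqref{eq:var}, Chebyshev's inequality and a union bound.

In case (i), apply Lemma~\ref{lem:early} with a smaller $c_0$. By Markov's inequality, the pairs that violate its conclusion have total weight $o_P(W)$. So $\E[N^\circ(u_j)\mid\text{data}]\ge(1-2\epsilon)u_jW$ for all $j$, with probability tending to one. Given the data, $N^\circ(u_j)/W$ is an average of $A$ independent variables in $[0,1]$. Its conditional variance has mean at most $3u_j/A$, by Lemma~\ref{lem:tail}. The chance of a deviation greater than $\epsilon u_j$ at some grid point is thus $O(e^L/A)\to0$.

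Lemma~\ref{lem:std}, Markov's inequality and a union bound now give
\[
N^*((1+\epsilon)u_j)\ge N^\circ(u_j)-\epsilon u_jW\quad\text{for all }j,
\]
except with probability $O((1+L)/n^2)$. Use monotonicity of $N^*$ between grid points, and rename $\epsilon$.
\end{proof}

Edges that form cycles are not jointly independent. The next two lemmas show that this has no effect in the limit. Let $U_h$ be independent uniforms.

\begin{lemma}\label{lem:ind}
Fix $\Lambda$. Uniformly over families of edges and numbers $b_h\in[0,1]$ with $\sum b_h\le\Lambda$, the total variation distance between $(P_h\wedge b_h)_h$ and $(U_h\wedge b_h)_h$ tends to zero.
\end{lemma}

\begin{proof}
Let $d_j$ be the sum of $b_h$ over edges containing feature $j$. Fix $\eta\in(0,1)$ and call $j$ heavy if $d_j>\eta$. There are $r\le2\Lambda/\eta$ heavy features. In each class their sample correlation matrix $Q$ has density proportional to $(\det Q)^{(n-r-2)/2}$. Since $\det Q\le\exp(-c_r\|Q-I\|_F^2)$, dominated convergence shows that the entries above the diagonal, times $\sqrt n$, converge in total variation to independent normals. So the edges between heavy features are within $o(1)$ of independence.

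Reveal the other features one at a time. At feature $j$, record the points $(h,P_h)$ with $P_h<b_h$, for edges $h$ joining $j$ to earlier features. Given the earlier features, this point process has a nonrandom intensity $\lambda_j$, namely Lebesgue measure on each interval $[0,b_h)$. Its total mass is at most $d_j<1$.

Let $X_j$ be the number of points. Compare the process with one that has a single point according to the subprobability $\lambda_j$ and is otherwise empty. The one-point part of our conditional law is dominated by $\lambda_j$, with missing mass equal to the conditional mean of $X_j1\{X_j\ge2\}$. Its probability of being empty is at least one minus the mass of $\lambda_j$. The expected total variation distance is therefore at most $\E X_j(X_j-1)\le d_j^2$, by pairwise independence.

The same comparison holds for the $U_h$. Summing over the steps bounds the total distance by $o(1)+2\sum_{d_j\le\eta}d_j^2\le o(1)+4\eta\Lambda$. Let $\eta\to0$.
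\end{proof}

\begin{lemma}\label{lem:simes}
Fix $K$ and $q\in(0,1)$. For each $g\le K$, let $(w_h^g)_h$ be weights on edges with sum one, and put
\[
S_g(q)=\Big\{\sum_hw_h^g1\{P_h\le u\}\ge u/q\text{ for some }u\in(0,1]\Big\}.
\]
Then $\PP(\bigcup_gS_g(q))\le1-(1-q)^K+o(1)$, uniformly over the edges and weights.
\end{lemma}

\begin{proof}
First replace the $P_h$ by $U_h$. The weighted count divided by $u$ is a nonnegative martingale of mean one as $u$ decreases. Hence $\PP(S_g(q))\le q$; this is the weighted form of the inequality of \citet{Sim}. The events $S_g(q)^c$ are increasing in the $U_h$. Increasing events of independent variables are positively correlated \citep{Har}, so their intersection has probability at least $(1-q)^K$.

For the actual edges, fix small $\epsilon,\delta>0$ and let $u_j=(1+\epsilon)^{-j}$ for $j\ge0$. Split the $g$th count at $u_j$ into a small part, from edges with $w_h^g\le\delta u_j$, and a large part. By pairwise independence, the chance that some small part differs from its mean by more than $\epsilon u_j$ is at most
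\[
\sum_{g,h}\frac{(w_h^g)^2}{\epsilon^2}\sum_{j:\,u_j\ge w_h^g/\delta}\frac1{u_j}\le\frac{2K\delta}{\epsilon^3},
\]
where we sum over positive weights. The same bound holds for the $U_h$.

Outside this event, $\bigcup_gS_g(q)$ implies the following event $S'$: for some $g$ and $j$, the large part plus the mean of the small part is at least $u_j[\{q(1+\epsilon)\}^{-1}-\epsilon]$. The event $S'$ depends only on the variables $P_h\wedge b_h$, where $b_h=\min(1,\sum_gw_h^g/\delta)$. Since $\sum b_h\le K/\delta$, Lemma~\ref{lem:ind} lets us compute its probability with the $U_h$, up to $o(1)$.

For the $U_h$, outside the corresponding exceptional event, $S'$ implies $\bigcup_gS_g(q')$ with $1/q'=\{q(1+\epsilon)\}^{-1}-2\epsilon$. Our probability is thus at most $1-(1-q')^K+4K\delta/\epsilon^3+o(1)$. Let $\delta\to0$ and then $\epsilon\to0$.
\end{proof}

\section{Appendix C}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
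We prove the bound $1-(1-q)^K$ for the construction of Section~\ref{sec:con}. If $K(\gamma,\alpha)=\infty$, then $K$ can be arbitrarily large, and a diagonal argument finishes the proof.

Write each feature as $\sqrt{1-\delta_n}$ times a factor for its block plus $\sqrt{\delta_n}$ times independent noise. For fixed $n$ there are finitely many pairs and labellings. By continuity we may choose $\delta_n$ so that, with probability at least $1-1/n$, every between-block $P_h$ and $P_h^\circ$ is within a factor $1+1/n$ of the value for the corresponding edge of factors.

\emph{The stages.} In the anchored design, let $E_g$ consist of the edges from feature $1$ to the factors of group $g$. In the all-pairs design, let $E_0$ consist of the edges within group $0$, and $E_g$ of those between groups $0$ and $g$. Let $m_g=|E_g|$, and let $W_g$ be the number of tested pairs that $E_g$ represents. Each edge in $E_g$ has weight $(1+o(1))W_g/m_g$. Also $W_0\sim m$, and $W_g\asymp\omega^{K+g}m$ for $g\ge1$. All remaining pairs, including those within blocks, number
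\[
O\big(m\omega^{2K+2}+m/\log^2p\big)=o(W_{K-1}).
\]
We have $\omega^{-1}=O(\log n)$, $m_g\to\infty$, and $\log m_g\le n^{1-c}$. The choice of $M_g$ gives
\begin{equation}\label{eq:sep}
n\log m_{g-1}=o(\log^2m_g)\quad(1\le g\le J),\qquad
Am_{g-1}/m_g\to0\quad(g>J).
\end{equation}

\emph{The permutation count.} Fix $g$, and let $u$ be a constant multiple of $1/m_g$. Use factor edges for the between-block pairs. We claim that
\begin{equation}\label{eq:claim}
N^\circ(u)\le(1+o_P(1))uW_g.
\end{equation}
By \eqref{eq:var}, the contribution of $E_g$ has mean $uW_g$ and relative variance $O(1/A)+m_g^{-1+o(1)}\to0$. By Lemma~\ref{lem:tail}, later stages and the remaining pairs contribute $o(uW_g)$ in mean.

Now consider the earlier stages, which have $O(m_{g-1})$ edges. If $g>J$, the chance that they contribute at all is $O(Am_{g-1}u)\to0$. If $1\le g\le J$, apply Lemma~\ref{lem:rare} to each of these edges. By \eqref{eq:sep}, with probability tending to one none of the events $B$ occurs. The contribution outside these events has mean at most $Cum\sqrt n/\log m_g$. This is $o(uW_g)$, since $\log m_g\ge n^{\beta/2}$ and $m/W_g$ is at most a power of $\log n$. This proves \eqref{eq:claim}.

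\emph{The observed count.} Fix $q'<q$, an integer $L$, and $\epsilon>0$ with $(1+\epsilon)^3q'<q$. Let $F_g$ be the event that, for some $l\le L$, at least $l$ edges of $E_g$ have $P_h\le q'l/m_g$. For independent uniforms, and with no restriction on $l$, this event has probability exactly $q'$ \citep{Sim}. By Chernoff's bound, the restriction costs at most $\eta_L=\sum_{l>L}(q'e^{1-q'})^l$. The sets $E_g$ are disjoint, so Lemma~\ref{lem:ind}, with $b_h=L/m_g$ on $E_g$, gives
\[
\liminf_n\PP\Big(\bigcup_gF_g\Big)\ge1-(1-q'+\eta_L)^K.
\]

Suppose $F_g$ occurs at $l$, and put $u=(1+\epsilon)q'l/m_g$. By the choice of $\delta_n$, we have $N(u)\ge(1-o(1))lW_g/m_g$. By Lemma~\ref{lem:std} and \eqref{eq:claim}, applied at $(1+\epsilon)^2u$,
\[
N^*(u)\le(1+o_P(1))(1+\epsilon)^3q'\,lW_g/m_g.
\]
These bounds hold simultaneously for the finitely many $(g,l)$, with probability tending to one. So TMIcor makes a discovery on $\bigcup F_g$, apart from an event of probability $o(1)$. Let $L\to\infty$ and then $q'\uparrow q$. Taking $\delta_n=0$ and omitting the within-block pairs gives the result for block models.

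\emph{The BH procedure.} For block models, apply Lemma~\ref{lem:simes} with $K=1$. For $\delta_n>0$, a BH discovery requires a $u$ at which either the between-block count is at least $(1-\epsilon)mu/q$, or the within-block count is at least $\epsilon mu/q$. The first event has probability at most $q/(1-\epsilon)+o(1)$, by the same lemma and the choice of $\delta_n$.

On the second event, the within-block count at $2^{j+1}q/(\epsilon m)$ is at least $2^j$ for some $0\le j\le\log_2m$. There are $O(m/\log^2p)$ within-block pairs. Lemma~\ref{lem:tail}, Markov's inequality and a union bound give probability $O(1/(\epsilon\log p))\to0$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The claim about BH is Lemma~\ref{lem:simes} with $K=1$. For TMIcor we divide the cutoffs into $K=K^+(\gamma,\alpha')$ ranges. In each range we compare it with a weighted BH rule.

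Let $J$ and $I$ be the two counts in $K^+$. Then $\gamma<1-2^{-J-1}$ and $(I+1)\alpha'>1$, where $\alpha'=\lim\log A/\log m$. Put $\beta=\gamma/(1-2^{-J-1})<1$. Choose $b>1/(I+1)$ and $\theta\in(0,1)$ with $b(1+\theta I)<\alpha'$. Define $L_0=0$ and
\[
L_j=n^{\beta(1-2^{-j})}\quad(1\le j\le J),\qquad
L_{J+i}=ib\log m\quad(1\le i\le I+1).
\]
Range $g$ is $[e^{-L_g},e^{-L_{g-1}}]$, for $1\le g\le K$. Since $me^{-L_K}\to0$, with probability tending to one no observed $P$-value lies below the last range.

We have $L_1\le n^{1/2-c}$ and $e^{L_1}/A\to0$. So Lemma~\ref{lem:null}(i) applies on range $1$, with the original weights $w_h^1=w_h$.

For $g\ge2$, put $M_g=\lceil e^{(1-\theta)L_{g-1}}\rceil$. Then
\begin{equation}\label{eq:ranges}
M_ge^{-L_{g-1}}\to0,\qquad\frac{e^{L_g}}{AM_g}\to0,\qquad
\log(2+L_g)+L_g^2/n=o(\log M_g).
\end{equation}
The second relation follows from $b(1+\theta I)<\alpha'$. For the third, use $L_g^2/L_{g-1}=n^{\beta+o(1)}$ when $g\le J+1$, and $L_g\le2L_{g-1}=o(n)$ otherwise.

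By the first relation, with probability tending to one, none of the $M_g$ heaviest edges has $P_h\le e^{-L_{g-1}}$. If there are fewer than $M_g$ edges, we may therefore ignore range $g$. Otherwise, let $w_h^g$ be $w_h$ truncated at the $M_g$th largest weight, and let $W^g$ be the new total. Then $\max_hw_h^g\le W^g/M_g$. On the event just described, truncation leaves $N$ unchanged on range $g$, and it can only lower $N^*$. By \eqref{eq:ranges}, Lemma~\ref{lem:null}(ii) applies to the truncated weights.

Thus, with probability tending to one, a discovery at a cutoff $u$ in range $g$ implies
\[
q\sum_hw_h^g1\{P_h\le u\}=qN(u)\ge N^*(u)\ge(1-\epsilon)uW^g.
\]
Lemma~\ref{lem:simes} gives $\FDR\le1-\{1-q/(1-\epsilon)\}^K+o(1)$, uniformly over block models. Let $\epsilon\to0$. The exact limits follow from Theorem~\ref{thm:lower}, since $K^+(\gamma,\alpha')=K(\gamma,\alpha)$ in the stated cases.
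\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Choose $L\le2\log m$ with $me^{-L}\to0$ and $e^L/A\to0$. By Lemma~\ref{lem:tail}, with probability tending to one no $P_h$ is below $e^{-L}$. By Lemma~\ref{lem:null}(i), with probability tending to one $N^*(u)\ge(q/q')mu$ on $[e^{-L},1]$. On these events the TMIcor cutoff satisfies $mu\le q'N(u)$. The BH cutoff at level $q'$ is therefore at least as large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Fix an integer $K$ and a small rational $\theta>0$. Assign the features periodically to groups $0,\ldots,K$. Group $g\ge1$ has frequency $w_g=\theta^{K+g}$, and group $0$ has the remaining frequency $w_0$. In group $g$ let
\[
X_j=\lambda_gF_g+\sqrt{1-\lambda_g^2}\,e_j,\qquad\lambda_g=\theta^{g+1},
\]
where all $F_g$ and $e_j$ are independent standard normals. The correlations lie in $[0,\theta^2]$.

\emph{The limit $n\to\infty$.} For a pair $(j,k)$ with correlation $\rho$, the linear term in \eqref{eq:exp} is
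\[
\xi=\frac{X_jX_k-\rho(X_j^2+X_k^2)/2}{1-\rho^2}.
\]
Say that the pair has type $(g,g')$ if its features lie in those groups. Given the factors, the mean of $\xi$ is $s_{gg'}F_gF_{g'}$ if $g<g'$, and $s_{gg}(F_g^2-1)/\sqrt2$ if $g=g'$. Here
\[
s_{gg'}=\lambda_g\lambda_{g'},\qquad s_{gg}=\sqrt2\lambda_g^2/(1+\lambda_g^2).
\]
For two disjoint pairs, the covariance of the $\xi$'s is therefore $s_{gg'}^2$ if both have type $(g,g')$, and zero if their types differ.

Index the observed labelling by $a=0$. The inner products of the $A+1$ distinct label vectors are $o_P(n)$. By \eqref{eq:exp}, Lemma~\ref{lem:std} and the central limit theorem, the statistics of any fixed set of disjoint pairs, times $\sqrt{n/2}$, converge jointly to standard normals. The limits have the covariances just computed, and are independent across $a$.

Put $\Psi_s(z,y)=\PP(|sy+\sqrt{1-s^2}\,\zeta|>z)$, for standard normal $\zeta$. The fraction of all pairs whose scaled statistic under labelling $a$ exceeds $z$ in absolute value converges in distribution to
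\[
Q^a(z)=\sum_{g\le g'}(2-1\{g=g'\})\,w_gw_{g'}\,\Psi_{s_{gg'}}(z,Y_{gg'}^a),
\]
where the $Y_{gg'}^a$ are independent standard normals. The convergence is joint over $a$ and any finite set of $z$. Indeed, each joint moment of these bounded fractions is an average over tuples of pairs. All but a proportion $O(1/p_n)$ of the tuples are disjoint, and these fall into finitely many patterns of types, to which the normal limit applies.

\emph{The limit $\theta\to0$.} For $g\ge1$ take $z_g=1/s_{0g}=\theta^{-g-2}$, and divide $Q^a(z_g)$ by $4w_g\bar\Phi(z_g)$. We consider three kinds of terms.
\begin{itemize}
\item By Mills' ratio, the term of type $(0,g)$ tends to $e^{-1/2}\cosh Y_{0g}^a$.
\item The types $(0,g')$ with $g'<g$ have $sz_g\ge1/\theta$. For fixed $y$ and small $\theta$, $(z_g-s|y|)/\sqrt{1-s^2}\ge z_g+s^2z_g/4$. Hence $\Psi_s(z_g,y)\le2\bar\Phi(z_g)e^{-1/(4\theta^2)}$, and these terms tend to zero.
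\item The other types have total weight $O(\theta w_g)$. Since $\E\Psi_s(z,Y)=2\bar\Phi(z)$, they tend to zero in mean.
\end{itemize}
By \eqref{eq:fdr} and the portmanteau theorem,
\[
\liminf_{\theta\to0}\liminf_n\FDR\ge
\PP\Big\{\frac1A\sum_{a=1}^A\cosh Y_{0g}^a<q\cosh Y_{0g}^0\text{ for some }1\le g\le K\Big\}.
\]
The $K$ events on the right are independent, and each has the same positive probability, depending only on $q$ and $A$. Choose $K$ large and then $\theta$ small. The law of the $Q^a$ does not depend on the sequence $p_n$, so one choice works for all such sequences.
\end{proof}

\end{document}
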